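# Super-Learning of Dynamic Treatment Rules at Exceptional Laws: A Rate-Optimal Oracle Inequality for Sequentially Randomized Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting a dynamic treatment rule from a finite library in a sequentially randomized trial. Treatments are binary, the outcome and the known inverse probability weights are bounded, and each decision retains the information used by earlier decisions. The oracle inequality of Luedtke and van der Laan needs a variance condition. For the mean outcome, this condition generally fails at exceptional laws, under which treatment has no effect on part of the population. We construct a cross-validation selector that needs no such condition. Its oracle inequality has leading constant one and concerns the mean outcome of the whole rule, over any number of time points. Its remainder is minimax optimal up to universal constants at a fixed confidence level. Under a margin condition that allows null effects, the selector attains the plug-in bound of the candidate closest to the blip function in $L^p$, for all $p\in[1,\infty]$ at once, up to a fast remainder. We also show that no loss depending only on the candidate's value, the treatment and the outcome yields a selector with these guarantees.

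## 1 Introduction

In a sequentially randomized trial, each subject contributes covariates and treatments at several time points, followed by an outcome. A dynamic treatment rule assigns each treatment from the available history, and an optimal rule maximizes the mean outcome (Murphy, 2003; Robins, 2004). One can estimate it through the blip function, which is the conditional effect of treatment (Qian and Murphy, 2011), or by weighted classification (Zhao et al., 2012). The best method for a given trial is rarely known in advance.

Luedtke and van der Laan (2016a) leave this choice to a super-learner (van der Laan and Dudoit, 2003; van der Laan et al., 2007). At each time point, it selects a convex combination of candidates by minimizing a cross-validated risk. They bound its excess risk by $1+\lambda$ times that of the oracle, plus $C(\lambda)\log n/n$. Their proof requires the variance of the excess loss to be at most a multiple of its mean. For the loss that measures the mean outcome, they verify this by keeping the blip function away from zero. This excludes the exceptional laws of Robins (2004), unless the outcome is degenerate where the blip vanishes. Such laws arise whenever a subgroup does not respond to treatment (Luedtke and van der Laan, 2016b). We call a history with zero blip a *tie*.

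Other fast oracle inequalities for the mean outcome have a similar restriction. For one time point, Díaz et al. (2018) allow an estimated intervention mechanism. Their remainder is $(\log n/n)^{1/2}$ in general, and $\log n/n$ for a blip bounded away from zero. The fast rates of Tsybakov (2004), Massart and Nédélec (2006) and Kitagawa and Tetenov (2018), and the optimal aggregation rates of Lecué (2007), use margin conditions that give ties probability zero. Luedtke and Chambaz (2020) and Whitehouse et al. (2026) allow ties and obtain regret $o(n^{-1/2})$, for a fixed distribution and a fixed class of rules.

Plug-in bounds do allow ties (Audibert and Tsybakov, 2007; Luedtke and Chambaz, 2020). They can be combined with squared error aggregation (Lan and Syrgkanis, 2024), but this uses only the $L^2$ error of the candidates. The exponents in our Corollary 1(a) appear in Theorem 4.2 of Audibert and Tsybakov, for empirical risk minimization over a net in classification. Their argument compares each candidate with a Bayes rule that copies it on the ties. When ties have positive mass these Bayes rules have different empirical risks, and our Theorem 3 shows that empirical risk minimization over an arbitrary library does not attain those exponents.

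We remove the variance condition from the oracle inequality for the mean outcome, and determine the remainder that replaces it. The selector uses *partial rules*, which may leave some decisions open. A partial rule that is silent at the ties lets us compare two candidates without the noise caused by their disagreement there. The data decide which partial rule to use for each comparison.

Several ingredients are borrowed. Shen et al. (2021) reduce variance in policy evaluation by dropping weights at states where the action is irrelevant. Partial rules are the specialists of Freund et al. (1997). Related devices give fast rates with an abstention option (Bousquet and Zhivotovskiy, 2021; Sawarni et al., 2025) and under group-wise variance conditions (Sun et al., 2026). We estimate bias in the manner of Goldenshluger and Lepski (2011), and select by pairwise comparisons as in Devroye and Lugosi (2001) and Birgé (2006). The main new step is Lemma 2, which makes the bias estimate possible when treatments affect later covariates.

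Section 2 formulates the problem, and Section 3 studies partial rules. Section 4 gives the selector and its oracle inequality. Section 5 gives lower bounds, and Section 6 closes with a discussion. The appendix contains a double robust version for one time point and the remaining proofs.

## 2 Formulation of the estimation problem

We observe $n$ independent copies of $O\sim P_0$. At each time $t=1,\dots,T$, $O$ records covariates, a treatment $A_t\in\{0,1\}$ and a censoring indicator. It ends with an outcome $Y\in[0,1]$.

Let $g_t(a)$ be the conditional probability, given the past, of receiving $a$ and remaining uncensored at time $t$. We assume that these probabilities are known, and that $\prod_t g_t(a_t)\ge 1/\kappa$ for all histories and treatment sequences. Necessarily $\kappa\ge2^T$. Put
$$W=\frac{I(\text{uncensored})}{\prod_t g_t(A_t)}\le\kappa .$$

The decision at time $t$ may use a chosen function $V_t$ of the past. We require that $(V_{t-1},A_{t-1})$ can be recovered from $V_t$. A rule is a sequence $u=(u_1,\dots,u_T)$ with $u_t(V_t)\in\{0,1\}$. Define
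$$I_u=\prod_t I\{A_t=u_t(V_t)\},\qquad dP_u=WI_u\,dP_0,\qquad \Psi(u)=E_uY .$$
Thus $P_u$ is the G-computation distribution, and $\Psi(u)$ is the mean outcome under $u$.

Under $dP^\circ=2^{-T}W\,dP_0$, each $A_t$ is a fair coin independent of $V_t$. Passing from $P^\circ$ to $P_u$ replaces these coins by the decisions of $u$. It leaves the other transition laws of $(V_1,A_1,\dots,V_T,A_T,Y)$ unchanged. This gives a fact that we use repeatedly.

**(F)** If $S$ is a stopping time for $(V_t)$, and $u$ and $u'$ make the same decisions at all times $t<S$, then the trajectory stopped at $V_S$ has the same law under $P_u$ and $P_{u'}$.

Define
$$Q_T(v,a)=E^\circ[Y\mid V_T=v,A_T=a],\qquad Q_t(v,a)=E^\circ\big[\max_{a'}Q_{t+1}(V_{t+1},a')\mid V_t=v,A_t=a\big].$$
The blip function is $\tau_t(v)=Q_t(v,1)-Q_t(v,0)$, and the rule $d_0$ that treats when $\tau_t>0$ is optimal. Let $\Gamma_t=\max_aQ_t(V_t,a)-Q_t(V_t,A_t)$. This equals $|\tau_t(V_t)|$ if $A_t$ is suboptimal, and zero otherwise. Telescoping gives the usual expression for the regret (Murphy, 2005):
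$$R(u):=\Psi(d_0)-\Psi(u)=E_u\sum_t\Gamma_t. \tag{1}$$

We use only the bound $W\le\kappa$ and the stated property of $P^\circ$. The stagewise problems of Luedtke and van der Laan are therefore instances with $T=1$, in which $W$ also carries the weight that randomizes or fixes the other treatment.

## 3 Partial rules

### 3.1 Definitions

A *partial rule* $\phi$ has $\phi_t(V_t)\in\{0,1,*\}$. It is *silent* when its value is $*$. Let $S_\phi$ be its first silent time, with $S_\phi=\infty$ if there is none. For a rule $d$, the rule $\phi d$ follows $d$ when $\phi$ is silent and follows $\phi$ otherwise. We call $\phi d$ a *completion* of $\phi$.

With suprema taken over all completions $u$, define
$$
\begin{aligned}
b(\phi)&=\sup_u E_u\sum_{t\ge S_\phi}\Gamma_t,\qquad\qquad r(\phi)=\sup_u R(u),\\
q(\phi,h)&=\sup_u P_u\big(\phi_t(V_t)\ne * \text{ and } |\tau_t(V_t)|\le h\text{ for some }t\big).
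\end{aligned}
$$
Here $b$ is the regret that can be incurred from the first silence onward. It is zero for a rule that is never silent. When $T=1$, it equals $E^\circ[|\tau_1|I(\phi_1=*)]$. The quantity $q$ counts ties and near ties only where $\phi$ makes a decision.

For a rule $d$, put
$$U(\phi,d)=WY(I_d-I_{\phi d}),\qquad H(\phi,d)=WI_d(1-I_{\phi d}),\qquad D(\phi,d)=P_0H(\phi,d).$$
Then $D(\phi,d)$ is the $P_d$-probability that $\phi$ contradicts $d$, meaning that $\phi_t(V_t)=1-d_t(V_t)$ for some $t$.

**Lemma 1.**

*(a) Let $u$ be a completion of $\phi$, and let the rule $u'$ make the same decisions as $u$ before $S_\phi$. Then $\Psi(u')-\Psi(u)\le b(\phi)$. In particular, the mean outcomes of two completions differ by at most $b(\phi)$.*

*(b) For all $d$ and $h>0$, $D(\phi,d)\le q(\phi,h)+\{R(d)+r(\phi)\}/h$.*

*Proof.* (a) By (F), $\sum_{t<S_\phi}\Gamma_t$ has the same mean under $u$ and $u'$. Since $\Gamma_t\ge0$, (1) gives $R(u)-R(u')\le E_u\sum_{t\ge S_\phi}\Gamma_t$.

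(b) Let $S$ be the first time that $\phi$ contradicts $d$. By (F), $(S,V_S)$ has the same law under $P_d$ and $P_{\phi d}$. The event $\{S<\infty,\ |\tau_S(V_S)|\le h\}$ has probability at most $q(\phi,h)$. On the rest of $\{S<\infty\}$, either the decision of $d$ or that of $\phi$ gives $\Gamma_S>h$. By (1) and Markov's inequality, these two events have probabilities at most $R(d)/h$ and $R(\phi d)/h$. ∎

By part (a), the empirical mean of $U(\phi,d)-U(\phi,d')$ estimates $\Psi(d)-\Psi(d')$ with bias at most $b(\phi)$. Its variance is governed by $D(\phi,d)$ and $D(\phi,d')$. These can be small even when $d$ and $d'$ often disagree.

### 3.2 Comparing two partial rules

To choose $\phi$ from the data, we must relate the estimates produced by two partial rules $\phi$ and $\psi$. We split their difference into pieces with small variance, each of which can be attributed to $b(\phi)$ or to $b(\psi)$.

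Let $F_t$ be the event that both partial rules are silent at some time $t'\le t$, and that they have not prescribed opposite treatments before $t'$. This event is determined by $V_t$, increases with $t$, and is symmetric in $\phi$ and $\psi$. Write $F=F_T$.

Given a rule $d$, let $\tilde d_t=d_t$ on $F_t$ and $\tilde d_t=0$ off $F_t$. Set $d^{\phi\psi}=\phi(\psi\tilde d)$ and $d^{\psi\phi}=\psi(\phi\tilde d)$. Define
$$
\begin{aligned}
X_1(\phi,\psi,d)&=WY\,(I_{d^{\phi\psi}}-I_{\phi d}),\\
X_2(\phi,\psi,d)&=WY\,I(F)\,(I_{d^{\psi\phi}}-I_{d^{\phi\psi}}),\\
X_0(\phi,\psi)&=WY\,I(F^c)\,(I_{d^{\psi\phi}}-I_{d^{\phi\psi}}).
\end{aligned}
$$
The last variable does not depend on $d$, because $\tilde d_t=0$ for all $t$ on $F^c$.

**Lemma 2.** *For all $\phi$, $\psi$ and $d$, the following hold.*

*(a) $X_2(\psi,\phi,d)=-X_2(\phi,\psi,d)$, and*
$$U(\phi,d)-U(\psi,d)=X_1(\phi,\psi,d)+X_2(\phi,\psi,d)-X_1(\psi,\phi,d)+X_0(\phi,\psi).$$

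*(b) $|P_0X_1(\phi,\psi,d)|\le b(\phi)$ and $P_0X_2(\phi,\psi,d)\le b(\phi)$.*

*(c) $P_0U(\phi,d)^2\le2\kappa D(\phi,d)$, and $P_0X_i(\phi,\psi,d)^2\le4\kappa\{D(\phi,d)+D(\psi,d)\}$ for $i=1,2$.*

*Proof.* (a) The first claim follows from the symmetry of $F$. In the second, both sides equal $WY(I_{\psi d}-I_{\phi d})$.

(b) The rules $d^{\phi\psi}$ and $\phi d$ are completions of $\phi$, so Lemma 1(a) gives the first bound.

For the second, let $w_t=d_t^{\psi\phi}$ on $F_t$ and $w_t=d_t^{\phi\psi}$ off $F_t$. On $F^c$ we have $I_w=I_{d^{\phi\psi}}$. The rules $d^{\phi\psi}$ and $d^{\psi\phi}$ differ only where $\phi$ and $\psi$ prescribe opposite treatments. On $F$, this does not happen before $F_t$ first holds, so $I_w=I_{d^{\psi\phi}}$ there. Hence
$$P_0X_2(\phi,\psi,d)=\Psi(w)-\Psi(d^{\phi\psi}).$$
Since $F_t$ fails for $t<S_\phi$, Lemma 1(a) applies with $u=d^{\phi\psi}$ and $u'=w$.

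(c) Every rule $u$ has $P_0WI_u=1$. It follows that
$$P_0W|I_u-I_d|=2P_0WI_d(1-I_u),$$
and taking $u=\phi d$ gives the bound for $U$.

Now consider a trajectory with $I_d=1$ along which neither $\phi$ nor $\psi$ contradicts $d$. The two partial rules never oppose each other on it, so $F_t$ holds whenever both are silent. Therefore $\phi d$, $d^{\phi\psi}$ and $d^{\psi\phi}$ all agree with $d$ along this trajectory. For each of these three rules $u$, we get
$$P_0W|I_u-I_d|\le2\{D(\phi,d)+D(\psi,d)\}.$$
Finally, $X_i^2\le\kappa W|I_u-I_{u'}|$ for two of these rules, and the triangle inequality completes the proof. ∎

## 4 Super-learning

### 4.1 The selector

Fix $B$ splits into a training sample and a validation sample. The splits are independent of the data, and each validation sample has size at least $m$.

Let $\mathcal D$ be a finite library of algorithms that return rules. For example, $\mathcal D$ may consist of the rules $I(\sum_j\alpha_{t,j}f_{t,j}>0)$, where the $f_{t,j}$ are fitted latent functions and the convex weights range over a grid. Let $\Phi\supseteq\mathcal D$ be a set of $N$ algorithms that return partial rules. Each member of $\Phi$ is obtained by silencing a member of $\mathcal D$ at some histories, which may depend on the training sample. Section 4.3 gives a default choice.

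From now on, $P_nX$ denotes the validation mean of $X$, computed with the training sample fits and averaged over the splits. The quantities $P_0X$, $\Psi$, $R$, $D$, $b$, $q$ and $r$ are also averaged over the splits. Lemmas 1 and 2 are preserved by this averaging. Let $d_*$ minimize $R$ over $\mathcal D$, and write $R_*=R(d_*)$.

We also fix a loss $\ell_d$ such that $P_0(\ell_{d'}-\ell_d)=\Psi(d)-\Psi(d')$ and $|\ell_d-\ell_{d'}|\le\kappa$. One choice is $\ell_d=-WYI_d$. A bounded augmented loss fitted on the training sample may be used instead, after enlarging $\kappa$ if needed.

For $\delta\in(0,1)$, put
$$\varepsilon=\frac{\kappa\log(12BN^3/\delta)}{m},\qquad \rho(y)=4\sqrt{\varepsilon y}+7\varepsilon,\qquad \rho_n(\phi,d)=\rho\big(P_nH(\phi,d)\big).$$
The selector has four steps.

1. For each $\phi\in\Phi$ and $d\in\mathcal D$, let $c_n(\phi,d)$ be the larger of $\rho_n(\phi,d)$ and
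$$\max_{\psi\in\Phi}\Big[\max\{|P_nX_1(\phi,\psi,d)|,\ P_nX_2(\phi,\psi,d)\}-\rho_n(\psi,d)\Big].$$
2. For each pair $d,d'\in\mathcal D$, let $\hat\phi$ minimize $c_n(\phi,d)+c_n(\phi,d')$. Compute $\theta_{\hat\phi}(d,d')$, where
$$\theta_\phi(d,d')=P_n\{U(\phi,d)-U(\phi,d')\}.$$
3. With $Z=\ell_{d'}-\ell_d$, let $\theta_n(d,d')$ be the point of the interval $P_nZ\pm\rho(P_nZ^2/\kappa)$ nearest to $\theta_{\hat\phi}(d,d')$.
4. Return $d_n\in\arg\min_{d\in\mathcal D}\max_{d'\in\mathcal D}\theta_n(d',d)$.

The output is a member of the library. The computation is polynomial in $N$, $B$, $T$ and $n$.

### 4.2 Oracle inequality

**Theorem 1.** *In the setting of Sections 2 and 4.1, there is a universal constant $C$ such that both statements below hold with probability at least $1-\delta$.*

*(a) For every $\phi\in\Phi$ and $h\in(0,1]$,*
$$R(d_n)\le R_*+C\left\{b(\phi)+\sqrt{\varepsilon\Big(q(\phi,h)+\frac{r(\phi)}h\Big)}+\frac\varepsilon h\right\}. \tag{2}$$
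*Moreover, $R(d_n)\le R_*+C\sqrt\varepsilon$.*

*(b) If $h\in(0,1]$ and $P_0(\ell_d-\ell_{d_0})^2\le\kappa R(d)/h$ for all $d\in\mathcal D$, then*
$$R(d_n)\le R_*+C\big\{\sqrt{\varepsilon R_*/h}+\varepsilon/h\big\}.$$

Two examples show that the theorem contains the earlier bounds.

**Example 1 (variance condition).** The variance condition of Luedtke and van der Laan for the mean outcome loss implies the hypothesis of (b) for some $h$, because $R(d)^2\le R(d)$. Take $\delta=1/n$, $B$ fixed, $m$ proportional to $n$, and $N$ polynomial in $n$. Then (b) gives their inequality
$$ER(d_n)\le(1+\lambda)ER_*+C(\lambda)\log n/n\qquad\text{for every }\lambda>0.$$

**Example 2 (no ties).** Suppose $q(d_*,h)\le c_0h^\gamma$ for all $h$. Take $\phi=d_*$ in (2), so that $b=0$ and $r=R_*$. Optimizing over $h$ gives a remainder of order
$$\big(\varepsilon R_*^{\gamma/(1+\gamma)}\big)^{1/2}+\varepsilon^{(1+\gamma)/(2+\gamma)}.$$
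This is the optimal rate of Lecué (2007), now for $T$ time points. At an exceptional law, $q(d_*,h)$ need not tend to zero with $h$, and the gain in (2) comes from partial rules that are silent at the ties.

*Proof of Theorem 1.*

**Step 1: concentration.** Consider the variables $X_1$, $X_2$, $U$, $H$, $Z$ and $Z^2/\kappa$, over all their arguments. There are at most $6N^3$ of them, each bounded in absolute value by $\kappa$.

By Bernstein's inequality, the mean of at least $m$ independent copies of such an $X$ is within $(2xEX^2/m)^{1/2}+\kappa x/m$ of $EX$, with probability at least $1-2e^{-x}$. Apply this conditionally on each training sample and take a union bound. Then average over the splits, using concavity of the square root. With probability at least $1-\delta$, all of the variables satisfy
$$|(P_n-P_0)X|\le\sqrt{2\varepsilon P_0X^2/\kappa}+\varepsilon. \tag{3}$$
We work on this event.

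If $X$ is $H$ or $Z^2/\kappa$, then $0\le X\le\kappa$, and (3) gives $|(P_n-P_0)X|\le P_0X/2+2\varepsilon$. Thus $P_0X\le2P_nX+4\varepsilon$ and $P_nX\le\frac32P_0X+2\varepsilon$. It follows that
$$\sqrt{8\varepsilon P_0X}+\varepsilon\le\rho(P_nX)\le5\sqrt{\varepsilon P_0X}+13\varepsilon. \tag{4}$$
Combining (3), (4) and Lemma 2(c) gives
$$|(P_n-P_0)U(\phi,d)|\le\rho_n(\phi,d),\qquad |(P_n-P_0)X_i(\phi,\psi,d)|\le\rho_n(\phi,d)+\rho_n(\psi,d).$$
Write $\theta(d,d')=\Psi(d)-\Psi(d')$. Lemmas 2(b) and 1(a) now yield
$$
\begin{aligned}
c_n(\phi,d)&\le b(\phi)+\rho_n(\phi,d),\\
|\theta_\phi(d,d')-\theta(d,d')|&\le b(\phi)+\rho_n(\phi,d)+\rho_n(\phi,d').
\end{aligned}\tag{5}
$$

**Step 2: error of one comparison.** By the definition of $c_n$, and since $\rho_n\le c_n$, each of
$$|P_nX_1(\phi,\psi,d)|,\qquad |P_nX_1(\psi,\phi,d)|,\qquad P_nX_2(\phi,\psi,d),\qquad P_nX_2(\psi,\phi,d)$$
is at most $c_n(\phi,d)+c_n(\psi,d)$. The last two are negatives of each other, so the bound also holds for their absolute values.

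Apply the identity in Lemma 2(a) to $d$ and to $d'$, and subtract. The term $X_0$ cancels, leaving
$$|\theta_\phi(d,d')-\theta_\psi(d,d')|\le3\{c_n(\phi,d)+c_n(\phi,d')+c_n(\psi,d)+c_n(\psi,d')\}.$$
For $\psi=\hat\phi$, the right side is at most $6\{c_n(\phi,d)+c_n(\phi,d')\}$.

By (3) and (4), the interval in step 3 of the selector contains $\theta(d,d')$. Projecting onto it therefore cannot increase the error. Using (5), we obtain for every $\phi\in\Phi$
$$|\theta_n(d,d')-\theta(d,d')|\le13\,b(\phi)+7\{\rho_n(\phi,d)+\rho_n(\phi,d')\}. \tag{6}$$
The error is also at most the length of the interval, so
$$|\theta_n(d,d')-\theta(d,d')|\le10\sqrt{\varepsilon P_0(\ell_d-\ell_{d'})^2/\kappa}+26\varepsilon. \tag{7}$$

**Step 3: selection.** Put $\Delta(d)=R(d)-R_*$, and fix $\phi$ and $h$. Some member of $\mathcal D$ completes $\phi$, so $R_*\le r(\phi)$. Lemma 1(b) then gives
$$D(\phi,d)\le q(\phi,h)+\{2r(\phi)+\Delta(d)\}/h.$$
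Insert this into (4) and (6), and use $35\sqrt{\varepsilon\Delta/h}\le\Delta/2+613\,\varepsilon/h$. For every $d$, both $\theta_n(d,d_*)$ and $\theta_n(d_*,d)$ then have error at most $\Delta(d)/2+\omega$. Here $\omega$ is a universal multiple of the expression in braces in (2). By the definition of $d_n$,
$$\frac{\Delta(d_n)}2-\omega\le\theta_n(d_*,d_n)\le\max_d\theta_n(d,d_*)\le\max_d\Big\{\omega-\frac{\Delta(d)}2\Big\}\le\omega .$$
Hence $\Delta(d_n)\le4\omega$, which proves (2). The bound $C\sqrt\varepsilon$ follows from $\phi=d_*$ and $h=1$ when $\varepsilon\le1$, and is trivial otherwise.

Under the hypothesis of (b), $P_0(\ell_d-\ell_{d_*})^2/\kappa\le2\{\Delta(d)+2R_*\}/h$. Repeating Step 3 with (7) in place of (6) proves (b). ∎

### 4.3 Rates at exceptional laws

The library itself supplies useful partial rules. Suppose that $\mathcal D$ consists of the rules $d_f=(I(f_t>0))_t$ given by $M$ fitted latent functions $f$. Let $\phi_{d,f,s}$ follow $d_t$ where $|f_t|>s$ and be silent elsewhere.

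Take $\Phi$ to consist of $\mathcal D$ and all $\phi_{d,f,s}$, where $s$ ranges over the powers of two in $[1/m,1]$. Then $N\le M^2(2+\log_2m)$, so
$$\varepsilon\lesssim\kappa\{\log(2BM/\delta)+\log\log(3m)\}/m.$$

Let $\mu_u$ be the sum over $t$ of the laws of $(t,V_t)$ under $P_u$. Let $\|\cdot\|_p$ be the supremum of the $L^p(\mu_u)$ norm over all rules $u$ and all splits. Our margin condition, with $\gamma>0$, is
$$\mu_u(0<|\tau|\le h)\le c_0h^\gamma\qquad\text{for all rules }u\text{ and all }h\le1/4. \tag{8}$$
It places no restriction on the probability of a tie. For $p=\infty$, we read $p/(p+\gamma)$ as $1$.

**Corollary 1.** *With this choice of $\Phi$, the following hold on the event of Theorem 1. The constant $C'$ depends only on $(\gamma,c_0)$.*

*(a) Assume (8). For every $p\in[1,\infty]$, with $\eta=\min_f\|f-\tau\|_p$,*
$$R(d_n)\le C'\big\{\eta^{p(1+\gamma)/(p+\gamma)}+\varepsilon^{(1+\gamma)/(2+\gamma)}\big\}.$$

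*(b) Assume (8) and $T=1$. For every $p\in[1,\infty]$, with $\eta=\min_f\big\||f|-|\tau|\big\|_p$,*
$$R(d_n)\le R_*+C'\Big\{\eta^{p(1+\gamma)/(p+\gamma)}+\big(\varepsilon R_*^{\gamma/(1+\gamma)}\big)^{1/2}+\varepsilon^{(1+\gamma)/(2+\gamma)}\Big\}.$$

*(c) Let $h\in(0,1]$. If $\mu_u(0<|\tau|\le h)=0$ for all $u$, and $\min_f\|f-\tau\|_\infty\le h/4$, then $R(d_n)\le C\varepsilon/h$.*

The proof is in Appendix B. The selector uses none of $p$, $\eta$, $\gamma$, $c_0$ or $h$.

To see the size of the gain, take $T=1$ and $\gamma=1$, with a fixed positive probability of ties. Suppose that the best candidate has error of order $n^{-1/3}$ in both $L^2$ and $L^\infty$. Ignoring logarithms, the regret guarantees are as follows.

| Selector | Guarantee |
|---|---|
| Squared error super-learner with the plug-in bound | $n^{-4/9}$ |
| Mean outcome super-learner (Díaz et al., 2018) | $n^{-1/2}$ |
| Selector of Section 4.1 | $n^{-2/3}$ |

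In part (c), a candidate with a small constant error is enough for regret of order $1/n$, up to logarithms. The squared error bound need not tend to zero in that case, and the mean outcome bound remains of order $n^{-1/2}$.

## 5 Lower bounds

In this section the candidates are fixed functions, and all $n$ observations are available for selection.

### 5.1 The minimax remainder

Fix $T\ge1$, $\kappa\ge2^T$ and $N\ge4$, and suppose that $\varepsilon_0=\kappa\log N/n\le1$. A *problem* consists of a distribution as in Section 2 and a library. Covariates may be continuous.

The *minimax remainder* of a class of problems is the infimum of the $y$ for which some estimator $\hat d$ satisfies
$$\Pr\{R(\hat d)-R_*>y\}\le1/10$$
throughout the class. The estimator may know the class, and may return a rule outside the library.

**Theorem 2.**

*(a) Let $0\le\bar b\le\bar r\le1$, $\bar q\in[0,1]$ and $h\in(0,1/8]$. Consider the problems with $|\Phi|\le N$ in which some $\phi\in\Phi$ has $b(\phi)\le\bar b$, $q(\phi,h)\le\bar q$ and $r(\phi)\le\bar r$. Up to universal constants, their minimax remainder is*
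$$\min\Big\{\sqrt{\varepsilon_0},\ \ \bar b+\sqrt{\varepsilon_0(\bar q+\bar r/h)}+\varepsilon_0/h\Big\}.$$

*(b) Let $\gamma>0$, $c_0\ge1$, $p\in[1,\infty]$ and $\eta\in[0,1]$. Consider the problems that satisfy (8) and have at most $N$ latent functions, one of which has $\|f-\tau\|_p\le\eta$. Up to constants depending only on $(\gamma,c_0)$, their minimax remainder is*
$$\min\Big\{\sqrt{\varepsilon_0},\ \ \eta^{p(1+\gamma)/(p+\gamma)}+\varepsilon_0^{(1+\gamma)/(2+\gamma)}\Big\}.$$

The proof is in Appendix C. Since $b(\phi)\le r(\phi)$ always holds, the restriction $\bar b\le\bar r$ loses nothing. Part (a) shows that every term in (2) is needed. Part (b) shows how accurate a candidate must be for the remainder to fall below $\sqrt{\varepsilon_0}$ when ties are allowed.

The quantity $b(\phi)$ charges for all mistakes from the first silence onward, including those that $\phi$ itself makes later. The next example shows that charging only for the silent decisions would make (2) false.

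**Example 3.** Take $T=2$, fair randomization, no baseline covariate, and $V_2=(A_1,x)$ with $x$ uniform on $[0,1)$. Let $Y$ be Bernoulli$(3/4)$ if $A_2=z(A_1,x)$ and Bernoulli$(1/4)$ otherwise. For one unknown value of $A_1$, $z\equiv1$. For the other, $z=0$ on an unknown set of measure $\pi=1/(2\sqrt n)$, and $z=1$ elsewhere.

Then $\tau_1=0$ and $|\tau_2|=1/2$, and the library of static rules $(0,1)$ and $(1,1)$ has $R_*=0$. The partial rule $\phi=(*,1)$ is silent exactly at the ties. It has $q(\phi,1/4)=0$ and $r(\phi)=\pi/2$. Charging only for silent decisions would give a remainder $O(n^{-3/4})$. However, for every estimator there is such a distribution under which its regret is at least $\pi/3$ with probability at least $1/5$ (Appendix C).

### 5.2 Loss-based selectors

One might hope to obtain Theorem 1 by cross-validating a better loss. The next result rules this out for losses of the form $\ell(f(V),A,Y)$, even if they depend on $n$. Under fair randomization, these include the inverse weighted and constant-stabilized versions of the squared error, mean outcome and surrogate classification losses.

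**Theorem 3.** *There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\eta\in(0,1/16]$ and $\ell:\mathbb R\times\{0,1\}^2\to\mathbb R$. Then there is a single time point trial with fair randomization, no censoring, binary outcome and $\tau\in\{-\frac12,0,\frac12\}$, together with latent functions $f_1$ and $f_2$, such that:*

1. *$R(d_{f_1})=0$ and $R(d_{f_2})=c/\sqrt n$;*
2. *either there are no ties, or $\|f_1-\tau\|_\infty\le\eta$;*
3. *with probability at least $2/5$, $P_n\ell(f_2(V),A,Y)\le P_n\ell(f_1(V),A,Y)$.*

The proof is in Appendix D. In both cases of item 2, our selector with the $\Phi$ of Section 4.3 has regret $O\{(\log\log n+\log(1/\delta))/n\}$ with probability at least $1-\delta$. This follows with $h=1/4$, from (2) with $\phi=d_{f_1}$ in the first case and from Corollary 1(c) in the second.

## 6 Discussion

We have given an oracle inequality for the mean outcome that holds without a variance condition, and shown that its remainder is minimax optimal up to constants. At an exceptional law, a fast remainder is possible when some partial rule is silent at most ties and loses little elsewhere. Thresholding the candidates supplies such a rule whenever one of them is close to the blip function. The selector also chooses the rules at all time points together. Luedtke and van der Laan (2016a) suggested a joint selection of this kind but left its analysis for later work.

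As in their theorem, the guarantee concerns the training sample fits averaged over splits, and not a refit on the full sample. We do not sharpen their inequality for the squared error or surrogate risks themselves. Our numerical constants are conservative, and we have not studied their calibration by simulation. Appendix A allows an unknown intervention mechanism at one time point. We have not proved a double robust version for several time points.

## Appendix

### A Double robust version

Let $T=1$, write $V=V_1$, and allow the intervention mechanism to be unknown. Let $G(O)$ be a pseudo-outcome fitted on the training sample. Assume that $|G|\le\kappa$ and $E_{P_0}[G^2\mid V]\le2\kappa$ for a known $\kappa\ge2$. Define, with the usual average over splits,
$$\beta=E_{P_0}\big|E_{P_0}[G\mid V]-\tau(V)\big|.$$
For the augmented inverse weighted pseudo-outcome with bounded weights, $\beta$ is at most a multiple of the product of the $L^2$ errors of the two nuisance fits.

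Modify the selector by replacing $WYI_u$ with $G\,u(V)$ in $U$ and in the $X_i$. Take $\ell_d=-G\,d(V)$ and $H(\phi,d)=I\{\phi(V)=1-d(V)\}$. The selector does not use $\beta$.

**Theorem 1 (DR version).** *Under these conditions, with probability at least $1-\delta$, inequality (2) holds for all $\phi\in\Phi$ and $h\in(0,1]$ with $b(\phi)$ replaced by $b(\phi)+\beta$.*

*Proof.* Lemma 2(a) is algebraic and still holds. Also $X_2=0$, because $d^{\phi\psi}=d^{\psi\phi}$ where both partial rules are silent.

Each of $U$, $X_1$ and $Z$ has the form $G\cdot(u-u')$ for two rules $u$ and $u'$, so its mean is within $\beta$ of $\Psi(u)-\Psi(u')$. The variable $U$ vanishes unless $\phi$ contradicts $d$, and $X_1$ vanishes unless $\phi$ or $\psi$ does. Lemma 2(c) therefore still holds, and so does (5) with $b(\phi)+\beta$ in place of $b(\phi)$.

The interval in step 3 of the selector contains $P_0Z$, which is within $\beta$ of $\theta(d,d')$. Projection thus adds at most $2\beta$ to the error, and (6) holds with $15\beta$ added. Step 3 of the proof is unchanged. ∎

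### B Corollary 1 proof

(a) Let $s_0=\max\{\eta^{p/(p+\gamma)},\varepsilon^{1/(2+\gamma)}\}$. If $s_0>1/16$, the claim follows from $R\le1$. Otherwise $s_0\ge\varepsilon\ge1/m$, so the grid contains some $s\in[s_0,2s_0]$, and $2s\le1/4$.

Let $f$ attain $\eta$, and put $z=|f-\tau|$. Markov's inequality gives, for every rule $u$ and every split,
$$\mu_u(z>s)\le s^\gamma,\qquad \int zI(z>s)\,d\mu_u\le s^{1+\gamma}. \tag{9}$$
For $p=\infty$, both left sides are zero.

Take $\phi=\phi_{d_f,f,s}$. A completion can make a suboptimal decision only where $|f|\le s$ or where $f$ has the wrong sign. In either case $|\tau|\le s+z$, so that
$$\Gamma_t\le|\tau|I(|\tau|\le2s)+2zI(z>s).$$
By (8) and (9),
$$b(\phi)\le r(\phi)\le c_0(2s)^{1+\gamma}+2s^{1+\gamma}.$$
At a tie, $\phi$ makes a decision only if $z>s$. Hence
$$q(\phi,h)\le c_0h^\gamma+s^\gamma\qquad\text{for }h\le1/4. \tag{10}$$
Use (2) with $h=s$. Since $\varepsilon\le s^{2+\gamma}$ and $R_*\le r(\phi)$, every term on its right side is $O(s^{1+\gamma})$.

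(b) Choose $s$ and $f$ in the same way, now with $z=\big||f|-|\tau|\big|$, and take $\phi=\phi_{d_*,f,s}$. Then (9) and (10) still hold. Where $\phi$ is silent we have $|\tau|\le s+z$. Because $T=1$, this gives $b(\phi)=O(s^{1+\gamma})$ and $r(\phi)\le R_*+b(\phi)$.

Let $h=\max\{s,R_*^{1/(1+\gamma)}/4\}$. Then $q(\phi,h)+r(\phi)/h=O(h^\gamma)$ and $\varepsilon/h\le s^{1+\gamma}$. Also
$$\sqrt{\varepsilon h^\gamma}\le s^{1+\gamma}+\big(\varepsilon R_*^{\gamma/(1+\gamma)}\big)^{1/2},$$
so (2) gives the claim.

(c) If $h<4/m$, then $\varepsilon/h\ge1$ and there is nothing to prove. Otherwise the grid contains some $s\in[h/4,h/2]$. Let $f$ satisfy $\|f-\tau\|_\infty\le h/4$. The partial rule $\phi=\phi_{d_f,f,s}$ is silent exactly at the ties and is optimal elsewhere. Thus $b(\phi)=r(\phi)=q(\phi,h)=R_*=0$, and (2) applies. ∎

### C Theorem 2 and Example 3 proofs

**Upper bounds.** Part (a) follows from Theorem 1 with $B=1$, $m=n$ and $\delta=1/10$. For (b), the threshold $s_0$ of Appendix B is known. Let $\Phi$ consist of $\mathcal D$ and the partial rules $\phi_{d_f,f,s_0}$, so that $|\Phi|\le2N$. Then apply Theorem 1 and the argument of Appendix B.

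**A family of distributions.** Let $k=\lfloor\log_2N\rfloor-1$ and $\varepsilon_1=\kappa k/(64n)$. Then $\varepsilon_0/192\le\varepsilon_1\le1/16$. Choose $w\in(0,1]$ and $\vartheta\in(0,1/4]$ with $w\vartheta^2\le\varepsilon_1$. Choose also a function $\chi:[0,1)\to[-\frac12,\frac12]$ with integral $\vartheta$.

There is no censoring. The only covariate is $(J,x)$, observed just before time $T$ and independent of earlier treatments. We have $\Pr(J=j)=w/k$ for $1\le j\le k$ and $\Pr(J=0)=1-w$, while $x$ is independent of $J$ and uniform on $[0,1)$. Each $V_t$ is the full past. The first $T-1$ treatments are fair coins, and $\Pr(A_T=1)=2^{T-1}/\kappa$. Thus $W\le\kappa$.

Call a history *active* if all earlier treatments equal 1. At time $T$, inactive histories give $Y=0$. Active histories give $Y\sim\text{Bernoulli}\{\frac12+A_T\zeta(J,x)\}$, where
$$\zeta(0,x)=0,\qquad \zeta(j,x)=\sigma_j\,\chi\big((Kx+\xi_{j,\lfloor Kx\rfloor})\bmod1\big).$$
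The parameters are $\sigma\in\{-1,1\}^k$, an integer $K$, and shifts $\xi_{j,i}\in[0,1)$.

At active histories, $\tau_T=\zeta$, and $\tau_t=\frac12+E\max(\zeta,0)\ge\frac12$ for $t<T$. At inactive histories all blips are zero. The law of $\zeta(J,x)$ does not depend on $K$ or $\xi$.

Let $d^\sigma$ treat exactly at the active histories for $t<T$. At time $T$, let it treat exactly at the active histories with $J\ge1$ and $\sigma_J=1$. The library consists of these $2^k$ rules.

**Lemma 3.** *For every estimator $\hat d$, some $(\sigma,K,\xi)$ gives $\Pr\{R(\hat d)-R_*>w\vartheta/9\}>1/10$.*

*Proof.* We combine a mixture over the shifts with Assouad's method. Write $u_T(j,x)$ for the last decision of a rule $u$ at an active history. Every rule has $\Psi(u)\le\frac12+E[\zeta u_T]$, with equality for $d^\sigma$. Hence
$$R(\hat d)-R_*\ge\Lambda:=E[\zeta\,(d^\sigma_T-\hat d_T)],$$
where the expectation is over a new covariate. Let $\bar\zeta(j,x)=\sigma_j\vartheta$ for $j\ge1$, and $\bar\zeta(0,x)=0$. Replacing $\zeta$ by $\bar\zeta$ in $\Lambda$ gives
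$$\bar\Lambda=\frac{w\vartheta}k\sum_{j=1}^k\int_0^1 I\{\hat d_T(j,x)\ne d_T^\sigma(j,x)\}\,dx\ \in[0,w\vartheta].$$

Draw $\sigma$ and all shifts independently and uniformly. Call each set $\{j\}\times[i/K,(i+1)/K)$ a cell. The likelihood of one observation is affine in $\zeta$, and averaging over its cell's shift turns $\zeta$ into $\bar\zeta$. The probability that some two observations share a cell is at most $n^2/K$. The joint law of $\sigma$ and the data is therefore within $n^2/K$, in total variation, of its law in the model with $\bar\zeta$ in place of $\zeta$.

Given $\sigma$ and the data, the shifts of the unvisited cells remain independent and uniform. Their contributions to $\Lambda-\bar\Lambda$ are independent and centered, and each is at most $1/(kK)$ in absolute value. Their sum has variance at most $1/K$. The visited cells contribute at most $n/K$. Thus $\Lambda-\bar\Lambda\to0$ in probability as $K\to\infty$.

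In the model with $\bar\zeta$, flipping $\sigma_j$ affects only observations with $J=j$ and all treatments equal to 1. These have probability $w/(k\kappa)$. The Kullback–Leibler divergence between the two sample laws is at most $16nw\vartheta^2/(k\kappa)\le1/4$. By Pinsker's inequality, each decision $\hat d_T(j,x)$ differs from $d_T^\sigma(j,x)$ with probability at least $1/4$.

In that model, therefore, $E\bar\Lambda\ge w\vartheta/4$, and so $\Pr(\bar\Lambda\ge w\vartheta/8)\ge1/7$. For large $K$, it follows that $\Pr(\Lambda>w\vartheta/9)>1/10$ under the mixture. The same then holds for some fixed $(\sigma,\xi)$. ∎

**Lower bound in (a).** Let $\phi^\sigma$ be $d^\sigma$ silenced at time $T$ when $J=0$. In cases 1–3 below, $\Phi$ consists of $\mathcal D$ and all $\phi^\sigma$, so $|\Phi|\le2^{k+1}\le N$. Decisions before time $T$ contribute nothing to $b$, $q$ or $r$. For the true $\sigma$, we have $b(\phi^\sigma)=0$.

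1. Take $\chi\equiv\vartheta=\max(2h,\sqrt{\varepsilon_1})$ and $w=\varepsilon_1/\vartheta^2$. Then $q(\phi^\sigma,h)=r(\phi^\sigma)=0$, and
$$w\vartheta=y_1:=\min\{\sqrt{\varepsilon_1},\ \varepsilon_1/(2h)\}.$$

2. If $\bar q\ge16\varepsilon_1$, take $w=\bar q$ and $\chi\equiv\vartheta=\sqrt{\varepsilon_1/\bar q}$. Then $q(\phi^\sigma,h)\le\bar q$, $r(\phi^\sigma)=0$ and $w\vartheta=\sqrt{\varepsilon_1\bar q}$. Otherwise $\sqrt{\varepsilon_1\bar q}\le4\varepsilon_1\le y_1$.

3. Let $w=\min\{1,\bar r/(2h)\}$. If $w\ge\varepsilon_1/(4h^2)$, take $\vartheta=\sqrt{\varepsilon_1/w}\le2h$, and let $\chi$ take the values $\pm2h$ with integral $\vartheta$. Then $q(\phi^\sigma,h)=0$, $r(\phi^\sigma)\le2hw\le\bar r$, and
$$w\vartheta=\sqrt{\varepsilon_1w}=\min\big\{\sqrt{\varepsilon_1},\ \sqrt{\varepsilon_1\bar r/(2h)}\big\}.$$
Otherwise $\sqrt{\varepsilon_1w}\le y_1$.

4. If $\bar b>0$, take $w=1$ and $\chi\equiv\vartheta=\min(\bar b,\sqrt{\varepsilon_1})$. Let $\Phi$ consist of $\mathcal D$ and the partial rule $\phi$ that follows the library before time $T$ and is silent at time $T$. Then $q(\phi,h)=0$ and $b(\phi)=r(\phi)=\vartheta\le\bar b\le\bar r$.

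Each family lies in the stated class. Applying Lemma 3 to each and taking the largest bound proves (a).

**Lower bound in (b).** For $t<T$, let $f_t^\sigma$ be the true blip under $\sigma$, which does not depend on $K$ or $\xi$. Let $f_T^\sigma$ vanish at inactive histories. The blips before time $T$ never lie in $(0,1/4]$, so (8) concerns only $\zeta$.

First take $\chi\equiv\vartheta=\varepsilon_1^{1/(2+\gamma)}/4$ and $w=\vartheta^\gamma$, with $f^\sigma_T=\zeta$ at active histories. Condition (8) holds, and the library contains the true blip. Lemma 3 gives a lower bound of order $\vartheta^{1+\gamma}$, that is, of order $\varepsilon_1^{(1+\gamma)/(2+\gamma)}$.

Next, for $\eta>0$, take
$$w=1,\qquad s=\tfrac14\min\big\{\eta^{p/(p+\gamma)},\ \varepsilon_1^{1/(2+2\gamma)}\big\},\qquad \chi=s\,I_{[0,s^\gamma)}.$$
Then $\vartheta=s^{1+\gamma}\le\sqrt{\varepsilon_1}$, and (8) holds. Put $f_T^\sigma=\sigma_J\eta/2$ at active histories. This latent function gives the rule $d^\sigma$, and
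$$\|f^\sigma-\tau\|_p\le\eta/2+s^{1+\gamma/p}\le\eta.$$
Lemma 3 gives a lower bound of order $\min\{\eta^{p(1+\gamma)/(p+\gamma)},\sqrt{\varepsilon_1}\}$. The larger of the two bounds proves (b). ∎

**Proof of the claim in Example 3.** Choose the first treatment with $z\equiv1$ uniformly at random. For the other first treatment, set $z=0$ when $(Kx+\xi_{\lfloor Kx\rfloor})\bmod1<\pi$, with independent uniform shifts.

As in Lemma 3, the law of the data converges as $K\to\infty$ to that of an averaged model. In that model, the other arm has success probability $\frac34-\frac\pi2$ for $A_2=1$ and $\frac14+\frac\pi2$ for $A_2=0$. The divergence between the two averaged sample laws is at most $4n\pi^2/3=1/3$. Any estimator therefore picks the other arm with limiting probability at least $1/4$.

When it does, its regret is half the measure of $\{\hat d_2\ne z\}$. Let $a$ be the measure of $\{\hat d_2=1\}$ on that arm. By the argument for unvisited cells in Lemma 3, the regret is within $o_P(1)$ of $\{\pi a+(1-\pi)(1-a)\}/2$, which is at least $\pi/2$. Taking $K$ large proves the claim. ∎

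### D Theorem 3 proof

Let $c=1/6000$. Let $V\in\{1,2\}$ with $\Pr(V=2)=2c/\sqrt n$, and let
$$\Pr(Y=1\mid A,V)=\tfrac12+(A-\tfrac12)\tau(V).$$
Set $\tau(2)=f_1(2)=\frac12$ and $f_2(2)=-\frac12$.

Put $(y_1,y_2,y_3,y_4)=(\frac12,\eta,-\eta,-\frac12)$. Choose $i\in\{1,2,3\}$ to maximize
$$\max_{a,y}|\ell(y_i,a,y)-\ell(y_{i+1},a,y)|,$$
and call the maximum $\nu$. Set $\tau(1)$ equal to $\frac12$, $0$ or $-\frac12$ for $i=1$, $2$ or $3$ respectively. Assign the values $y_i$ and $y_{i+1}$ to $f_1(1)$ and $f_2(1)$, in an order to be chosen. Items 1 and 2 hold for either order, and the law of the data does not depend on the order.

If $\nu=0$, the two empirical risks are equal, and item 3 holds. Otherwise rescale $\ell$ so that $\nu=1$. Then $n$ times the empirical risk of $f_2$ minus that of $f_1$ equals $\pm S+S'$, where the sign is set by the order. Here $S$ is a sum of $n$ independent copies of
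$$X=I(V=1)\{\ell(y_i,A,Y)-\ell(y_{i+1},A,Y)\}.$$
The term $S'$ comes from the $n_2$ observations with $V=2$. The triangle inequality along $y_1,\dots,y_4$ gives $|S'|\le3n_2$.

Each value of $(A,Y)$ has conditional probability at least $1/8$. Hence $|X|\le1$ and $EX^2\ge1/16$. There are two cases.

- If $\operatorname{Var}X\ge1/32$, the Berry–Esseen theorem gives $\Pr(|S|\le\sqrt n/100)\le0.05+O(n^{-1/2})$.
- Otherwise $(EX)^2\ge1/32$, and Chebyshev's inequality bounds the same probability by $O(1/n)$.

The implied constants are universal, so this probability is at most $1/10$ for $n\ge n_0$. Markov's inequality gives $\Pr(3n_2\ge\sqrt n/100)\le600c=1/10$.

Thus $|S|>|S'|$ with probability at least $4/5$. On this event, one of $S+S'$ and $-S+S'$ is negative. For one of the two orders, the risk difference is therefore negative with probability at least $2/5$. ∎
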